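# A complete hierarchy of local dynamical constraints for Dyson's Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Dyson's Brownian motion with $N$ particles, any $\beta>0$, a confining polynomial potential, and an initial law with an exponential moment. Unterberger found two families of constraints, $L^a_{-1}$ and $L^a_0$, on the generating functional of the multi-time correlations of the power sums. We construct constraints $L^a_n$ for all $n\ge -1$. They are identities of formal series in the sources, polynomial in $N$ and local in time, with products defined by point splitting. The leading term of $L_n^a$ is the $(n+3)$-th time derivative of the $(n+2)$-th power sum, and this order cannot be lowered. The hierarchy is complete: for functionals with piecewise smooth kernels, it implies every local constraint, polynomial in $N$, that the Dyson functional satisfies for infinitely many $N$. For a quadratic potential we find all such solutions of the hierarchy and show that they are determined by their initial data.

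## 0. Introduction

We first fix the model (§0.1) and recall the known constraints (§0.2). The results are described in §0.3.

### 0.1 The model

Let $\lambda_1\le\dots\le\lambda_N$ solve
$$d\lambda_i=dB_i+\Big(\sum_{j\ne i}\frac{\beta}{\lambda_i-\lambda_j}-V'(\lambda_i)\Big)dt,\qquad d\langle B_i,B_j\rangle_t=2\delta_{ij}\,dt. \tag{0.1}$$
Write $\kappa=\beta/2$, $\mathcal V(x)=\sum_iV(x_i)$, $\pi_k(x)=\sum_ix_i^k$ and $\pi_k(t)=\pi_k(\lambda(t))$. We assume throughout that:

* $\beta>0$;
* $V$ is a real polynomial of even degree $d\ge2$ with positive leading coefficient;
* $\lambda(0)$ is independent of $B$, and $\mathbb E\,e^{\mathcal V(\lambda(0))/2}<\infty$.

Deterministic initial conditions and the equilibrium measure are both allowed.

A *source* is a sequence $J=(J_k)_{k\ge1}$ in $C_c^\infty(0,\infty)$ with finitely many nonzero terms. The generating functional is the formal power series in $J$
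$$Z_N[J]=\langle1\rangle_J,\qquad \langle f\rangle_J=\mathbb E\Big[f\,\exp\Big(-\sum_k\int J_k(t)\pi_k(t)\,dt\Big)\Big]. \tag{0.2}$$

The functional $\mathcal Z^{lin}[\tau]$ of [U] is obtained from it by a linear substitution. Let $(\tau_k)$ be a source and put $\tau(t,x)=\sum_k\tau_k(t)x^k$. Integration by parts in time gives
$$\mathcal Z^{lin}[\tau]=e^{-N\int J_0\,dt}\,Z_N[J],\qquad \sum_{k\ge0}J_kx^k=-\dot\tau+(\kappa-1)\tau''+V'\tau'. \tag{0.3}$$
The positive modes of the dynamic boson of [U] stand, up to a constant factor, for insertions of $\pi_k(t)$, that is, for $-\delta/\delta J_k(t)$. Every constraint below is therefore also a constraint on $\mathcal Z^{lin}$.

### 0.2 Known constraints

At equilibrium, the partition function satisfies one Virasoro constraint for each $n\ge-1$ [MM, AvM]. Converse statements for the local scaling limits have been obtained recently [BH].

For the dynamics (0.1), the main theorem of Unterberger [U] gives constraints $L_n^a$ for $n=-1,0$, where $a$ is a test function of time. They come from the Schrödinger–Virasoro transformations. That paper raises the problem of going beyond $n=0$. It also points out an obstacle: the higher noise-preserving transformations shift the time of each particle differently, and this creates singular terms.

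The closest result for higher $n$ is due to Das, Dhar, Mandal and Wadia [DDMW, §6]. For free fermions in a time-dependent potential, they derived, at a physical level of rigour, infinitely many constraints from time-dependent $W_\infty$ transformations. The idea of trading powers of the momentum for time derivatives is already present there. Related symmetries of the KP hierarchy are studied in [OW]. For $N\ge2$, however, (0.1) reduces to free fermions only when $\beta=2$ and $V$ is quadratic. If $\beta\ne2$ there is a Calogero interaction, and if $d\ge4$ the potential (1.1) below has a two-body part.

The dynamical loop equations of Gorin and Huang [GH] are of a different kind. They come from one transition step, conditionally on the present configuration. The constraints studied here hold at a time $t$ with arbitrary sources both before and after $t$.

### 0.3 Results of the article

Our main result is Theorem 3.2. Put $k=n+2$.

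**(i) Constraints for all $n$.** For every $n\ge-1$ there is an identity
$$\frac{d^{k+1}}{dt^{k+1}}\langle\pi_k(t)\rangle_J=P_k(t)\,Z_N[J].$$
Here $P_k$ is a polynomial in $N$, the sources, the insertions $\pi_l$ and their time derivatives at $t$. In each term, at most $k-1$ derivatives fall on the insertions. It does not depend on the initial law and is computed by a finite algorithm. The cases $n=-1,0$ are the constraints of [U]. The case $n=1$ is written out in §1.3.

**(ii) Completeness.** Take any local constraint, polynomial in $N$, that holds for $Z_N$ for infinitely many $N$. It then holds for every functional with piecewise smooth kernels that satisfies (i).

**(iii) Sharpness.** For no $N$ can a derivative of $\langle\pi_k(t)\rangle_J$ of order $s\le k$ be expressed by local terms of lower order. In particular, for $n\ge1$ no local constraint consists of $\dddot a\,\pi_{n+2}$ plus terms of lower order, as $L_{-1}^{\dot a}$ and $L_0^a$ do.

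For quadratic $V$, Theorem 3.6 solves the hierarchy. In that case the two constraints of [U] do not depend on $\beta$, whereas $L_1^a$ detects $\beta(\beta-2)$ as soon as $N\ge2$.

The construction uses the rank-one commutation relation of Dunkl operators, familiar from Calogero–Moser theory [EG]. At $J=0$, our Proposition 2.4 is a form of the Poincaré–Birkhoff–Witt theorem for the deformed double current algebra [EKR]. We prove it directly because the dependence on the sources must be controlled. That control is the key to (ii): it lets us recover all equal-time commutation relations from the terms of the constraints that are linear in $J$.

### 0.4 Limits and perspectives

We do not compute the brackets of the operators $L_n^a$. Part (ii) concerns local constraints, so it does not exclude nonlocal ones attached to the noise-preserving transformations of [U]. At fixed $N$ there are further local identities; for instance, $\pi_{N+1}$ is a polynomial in $\pi_1,\dots,\pi_N$. This is why (ii) refers to infinitely many $N$.

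### 0.5 Outline

Section 1 computes the first three constraints as operator identities. Section 2 is algebraic and extends them to all orders. Section 3 states and proves the main theorem, then treats the Hermite case. The analytic lemmas are in the appendix, Section 4. No formula of [U] is used in the proofs.

## 1. First computations

### 1.1 The Heisenberg derivation

On smooth symmetric functions, the generator of (0.1) is
$$\mathcal G=\Delta_\kappa-\nabla\mathcal V\cdot\nabla,\qquad \Delta_\kappa=\Delta+2\kappa\sum_{i\ne j}x_{ij}^{-1}\partial_i,\qquad x_{ij}=x_i-x_j.$$
Let $\varphi=e^{-\mathcal V/2}$. Then $\varphi\,\mathcal G\,\varphi^{-1}=-H$, where $H=-\Delta_\kappa+U$ and $U=\frac14|\nabla\mathcal V|^2-\frac12\Delta_\kappa\mathcal V$. Explicitly,
$$U=\sum_i\Big(\frac{V'(x_i)^2}{4}+\frac{\kappa-1}{2}V''(x_i)\Big)-\frac\kappa2\sum_{i,j}\frac{V'(x_i)-V'(x_j)}{x_i-x_j}, \tag{1.1}$$
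where the quotient means $V''(x_i)$ for $i=j$. Thus $U$ is a polynomial in $\pi_0=N,\pi_1,\pi_2,\dots$ whose coefficients do not depend on $N$. Also $H\varphi=0$.

Introduce commuting indeterminates $J_l^{(j)}$ for $l\ge1$, $j\ge0$, with $J_l=J_l^{(0)}$ and $\partial_tJ_l^{(j)}=J_l^{(j+1)}$. In computations we set $J_l^{(j)}=0$ for $l>M$, where the cutoff $M\ge0$ is arbitrary. Define
$$\mathcal U=U+\sum_lJ_l\pi_l,\qquad D_0=\operatorname{ad}\Delta_\kappa,\qquad D=\partial_t+D_0-\operatorname{ad}\mathcal U .$$
Then $D$ is a derivation of the algebra of operators on smooth symmetric functions that depend polynomially on the $J_l^{(j)}$.

Proposition 3.4 will show that a polynomial identity between the operators $D^s\pi_k$ is equivalent to a constraint on $Z_N$, with $D$ read as the time derivative. We therefore look for such identities.

### 1.2 The cases $n=-1,0$

For a symmetric polynomial $f$ independent of $J$, we have $Df=2\nabla f\cdot\nabla+(\Delta_\kappa f)$. Hence
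$$D^2f=D_0^2f+2\nabla f\cdot\nabla\mathcal U. \tag{1.2}$$
Since $\Delta_\kappa$ is translation invariant and homogeneous of degree $-2$, we have $D_0^2\pi_1=0$ and $D_0^2\pi_2=8\Delta_\kappa$. Moreover $D(\Delta_\kappa-\mathcal U)=-\partial_t\mathcal U$. It follows that
$$D^2\pi_1=2\sum_i\partial_i\mathcal U,\qquad D^3\pi_2=-8\,\partial_t\mathcal U+D\big(8\,\mathcal U+4\,x\cdot\nabla\mathcal U\big). \tag{1.3}$$

Integrate these against $a(t)$ and substitute (0.3). Up to constant factors, one finds the operators $L_{-1}^a$ and $L_0^a$ computed in [U, §4.3]. The only difference is that the terms containing $\tau$ carry an extra factor $2$ here, as the normalization $d\langle B_i\rangle_t=2\,dt$ requires.

### 1.3 The case $n=1$

Put $\gamma=\kappa(\kappa-1)$, and write $\pi[h]=\sum_ih(x_i)$ for a polynomial $h$. In this subsection we conjugate all operators by $\prod_{i<j}|x_{ij}|^\kappa$ on the open chamber $x_1<\dots<x_N$. This fixes multiplication operators and turns $\Delta_\kappa$ into $\Delta-\gamma\sum_{i\ne j}x_{ij}^{-2}$. We obtain $D_0\pi[h]=\sum_i\big(2h'(x_i)\partial_i+h''(x_i)\big)$ and
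$$D_0^2\pi[h]=\sum_i\big(4h''(x_i)\partial_i^2+4h'''(x_i)\partial_i+h''''(x_i)\big)-4\gamma\sum_{i\ne j}\frac{h'(x_i)-h'(x_j)}{x_{ij}^3}. \tag{1.4}$$

For $h=x^3$, one more commutator gives $D_0^3\pi_3=48I_3$, where
$$I_3=\sum_i\partial_i^3-3\gamma\sum_{i\ne j}x_{ij}^{-2}\partial_i .$$
This is the cubic Calogero–Moser integral, and $D_0I_3=0$; see also (2.2) below. Applying $D$ twice to (1.2), with $f=\pi_3$, yields
$$D^4\pi_3=48\,[I_3,\mathcal U]+D\,[D_0^2\pi_3,\mathcal U]+6\,D^2\Big(\sum_ix_i^2\,\partial_i\mathcal U\Big). \tag{1.5}$$

It remains to express the two commutators through the $D^s\pi_m$. By Leibniz's rule, it suffices to do so with a single power sum in place of $\mathcal U$. From (1.4),
$$[D_0^2\pi_3,\pi_m]=\frac{24m}{m+1}\,D\pi_{m+1}. \tag{1.6}$$
Next,
$$[I_3,\pi[f]]=\sum_i\big(3f'(x_i)\partial_i^2+3f''(x_i)\partial_i+f'''(x_i)\big)-3\gamma\sum_{i\ne j}\frac{f'(x_i)}{x_{ij}^2}.$$
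Choose $h$ with $h'=f$, subtract $\frac34$ of (1.4), and use (1.2). This gives
$$[I_3,\pi[f]]=\frac34D^2\pi[h]-\frac32\sum_if(x_i)\,\partial_i\mathcal U+\frac14\pi[f''']-\frac{3\gamma}2\sum_{i\ne j}\Lambda f(x_i,x_j), \tag{1.7}$$
where
$$\Lambda f(x,y)=\frac{f'(x)+f'(y)}{(x-y)^2}-2\,\frac{f(x)-f(y)}{(x-y)^3}=\partial_x\partial_y\frac{f(x)-f(y)}{x-y}.$$

The poles have cancelled: $\Lambda f$ is a polynomial, so the last sum in (1.7) is a polynomial in the power sums. Equations (1.5)–(1.7) are the constraint $n=1$, for every $\beta$ and $V$.

## 2. Extension to all orders

### 2.1 Local operators

**Definition 2.1 (local operators).** Let $\mathfrak A$ be the free associative unital $\mathbb R[\nu]$-algebra on the letters $\hat\pi_k^{(s)}$, $k\ge1$, $s\ge0$. Write $\hat\pi_k=\hat\pi_k^{(0)}$.

A *local operator* is a sum $P=\sum_\mu\mu P_\mu$ over monomials $\mu$ in the $J_l^{(j)}$, with *coefficients* $P_\mu\in\mathfrak A$, which becomes finite under each cutoff $M$. Local operators form an algebra $\mathfrak A[J]$. It carries the $\mathbb R[\nu]$-linear derivation $\mathsf d$ defined by
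$$\mathsf d\hat\pi_k^{(s)}=\hat\pi_k^{(s+1)},\qquad \mathsf dJ_l^{(j)}=J_l^{(j+1)}.$$

The *order* of a term $\mu\,\hat\pi_{k_1}^{(s_1)}\cdots\hat\pi_{k_r}^{(s_r)}$ is $s_1+\dots+s_r$. Its *weight* is its order plus $j+2$ for each factor $J_l^{(j)}$ of $\mu$. A bound on the order or weight of $P$ means a bound on all its terms.

A word is *standard* if $s_i\le k_i$ for all $i$ and the pairs $(k_i,s_i)$ are in nondecreasing lexicographic order. The empty word is standard. A local operator is *standard* if it contains only standard words.

The variable $\nu$ stands for the number of particles. Let $\Psi_N$ be the homomorphism that fixes the $J_l^{(j)}$ and sends
$$\nu\mapsto N,\qquad \hat\pi_k^{(s)}\mapsto D^s\pi_k.$$
Identities involving $\Psi_N$ are understood for every cutoff, unless one has been fixed. For the cutoff $M=0$ we write $\Phi_N$ instead, so that $\Phi_N(\hat\pi_k^{(s)})=(-\operatorname{ad}H)^s\pi_k$.

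**Lemma 2.2.** *Fix a cutoff $M\ge0$.*

*(a) On the open chamber, $D^s\pi_k$ is a differential operator of order at most $s$. For $s\le k$ its principal symbol is $c_{k,s}\sum_ix_i^{k-s}\xi_i^s$, where $c_{k,s}=2^sk!/(k-s)!$.*

*(b) If $P$ is standard and $\Psi_N(P)=0$ for infinitely many $N$, then $P=0$.*

*Proof.* (a) The maps $\partial_t$ and $\operatorname{ad}\mathcal U$ do not raise the order. The map $D_0$ raises it by at most one and acts on top-order symbols as $2\xi\cdot\nabla_x$.

(b) Let $f_1,\dots,f_m$ be distinct nonconstant monomials in two variables $(x,\xi)$. Their differentials are linearly independent, so the values of the vectors $(\partial_xf_b)_{b\le m}$ and $(\partial_\xi f_b)_{b\le m}$ span $\mathbb R^m$. Choose $m$ such values forming a basis, and assign the corresponding points to $m$ different particles. This shows that, for $N\ge m$, the Jacobian of the $m$ functions $\sum_if_b(x_i,\xi_i)$ has rank $m$ somewhere. These functions are therefore algebraically independent.

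Now suppose $P\ne0$, and let $s$ be the largest order of its terms. By (a), the symbol of order $s$ of $\Psi_N(P)$ is a polynomial in finitely many such functions. Distinct standard words give distinct monomials. A nonzero coefficient, being polynomial in $\nu$, stays nonzero at $\nu=N$ for large $N$. Hence $\Psi_N(P)\neq0$ for all large $N$. ∎

### 2.2 Traces of Dunkl operators

Let $\sigma_{ij}$ exchange $x_i$ and $x_j$, and let
$$T_i=\partial_i+\kappa\sum_{j\ne i}x_{ij}^{-1}(1-\sigma_{ij})$$
be the Dunkl operators. They preserve smooth functions and commute with each other. The operator $\sum_iT_i^2$ commutes with permutations and equals $\Delta_\kappa$ on symmetric functions, so we denote it by $\Delta_\kappa$ too. It satisfies $[\Delta_\kappa,x_i]=2T_i$. For these facts see [R, Lemma 2.9, Theorems 2.12–2.13, Lemma 2.20].

On smooth functions symmetric in $x_2,\dots,x_N$, consider the operators
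$$X=x_1,\qquad Y=T_1,\qquad S=1+\sum_{j\ge2}\sigma_{1j}.$$
The operator $S$ maps such functions to symmetric functions. The definition of $T_1$ gives
$$[Y,X]=1-\kappa+\kappa S,\qquad [Y,\pi_m]=mX^{m-1}.$$

For a word $A$ in $X,Y$, let $\operatorname{Tr}A$ be the restriction of $SA$ to symmetric functions. This notation does not imply cyclicity. We have $\operatorname{Tr}1=N$ and $\operatorname{Tr}X^k=\pi_k$. The relations above yield three rules:
$$\operatorname{Tr}(A'YXA'')-\operatorname{Tr}(A'XYA'')=(1-\kappa)\operatorname{Tr}(A'A'')+\kappa\operatorname{Tr}A'\,\operatorname{Tr}A'', \tag{2.1}$$
$$D_0\operatorname{Tr}A=2\sum_{A=A'XA''}\operatorname{Tr}(A'YA''), \tag{2.2}$$
$$[\operatorname{Tr}A,\pi_m]=m\sum_{A=A'YA''}\operatorname{Tr}(A'X^{m-1}A''). \tag{2.3}$$
They involve $N$ only through $\operatorname{Tr}1$.

Fix a cutoff $M$, and regard a product $\mu\operatorname{Tr}A_1\cdots\operatorname{Tr}A_r$ as a family of operators indexed by $N\ge1$. Let $\mathcal T_{s,q}$ be the $\mathbb R[\nu]$-span, with $\nu$ acting as $N$, of the products such that:

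* the total number of letters $Y$ is at most $s$;
* this number, plus $j+2$ for each factor $J_l^{(j)}$ of $\mu$, is at most $q$.

Then $\mathcal T_{s,q}\mathcal T_{s',q'}\subset\mathcal T_{s+s',q+q'}$, and $\mathcal T_{s,q}=0$ for $s<0$.

**Lemma 2.3.**

*(a) $D\mathcal T_{s,q}\subset\mathcal T_{s+1,q+1}$ and $[D^r\pi_m,\mathcal T_{s,q}]\subset\mathcal T_{s+r-1,q+r-1}$.*

*(b) If $A$ has length $k\ge1$ and contains $s$ letters $Y$, then $D^s\pi_k-c_{k,s}\operatorname{Tr}A\in\mathcal T_{s-1,s}$.*

*(c) $D^{k+1}\pi_k\in\mathcal T_{k-1,k+1}$.*

*Proof.* By (2.2), (2.3) and Leibniz's rule, the following derivations shift the indices $(s,q)$ by at most the amounts shown:
$$D_0:\ (1,1),\qquad \partial_t:\ (0,1),\qquad \operatorname{ad}\pi_m:\ (-1,-1),\qquad \operatorname{ad}\mathcal U:\ (-1,1).$$
This proves the first part of (a). The second follows by induction on $r$ from $\operatorname{ad}(D^r\pi_m)=[D,\operatorname{ad}(D^{r-1}\pi_m)]$.

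Now expand $D^s\pi_k=(\partial_t+D_0-\operatorname{ad}\mathcal U)^s\pi_k$. Among the terms without $\operatorname{ad}\mathcal U$, those containing $\partial_t$ vanish. Hence
$$D^s\pi_k-D_0^s\pi_k\in\mathcal T_{s-2,s}.$$
By (2.2), $D_0^{k+1}\pi_k=0$, which proves (c).

For $s\le k$, (2.2) shows that $D_0^s\pi_k$ is $2^ss!$ times the sum of the traces of the $\binom ks$ words of length $k$ with $s$ letters $Y$. By (2.1), these traces agree modulo $\mathcal T_{s-1,s-1}$. This proves (b). ∎

### 2.3 Normal form

**Proposition 2.4.** *Every element of $\mathcal T_{s,q}$ equals $(\Psi_N(P))_{N\ge1}$ for a unique standard $P$. This $P$ has order at most $s$ and weight at most $q$.*

*Proof.* Uniqueness is Lemma 2.2(b). For existence we use induction on $s$, the case $s<0$ being trivial.

Take a product $\mu\operatorname{Tr}A_1\cdots\operatorname{Tr}A_r$ in the spanning set, with exactly $s$ letters $Y$. Empty words contribute powers of $\nu$, so we may assume that $A_i$ has length $k_i\ge1$. Let $s_i\le k_i$ be its number of letters $Y$.

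By Lemma 2.3(b), the product is a constant multiple of $\mu\,D^{s_1}\pi_{k_1}\cdots D^{s_r}\pi_{k_r}$ modulo $\mathcal T_{s-1,q}$. By Lemma 2.3(a), the factors may be put in standard order modulo the same space. The induction hypothesis applies to the remainder. ∎

Each step of this proof is an application of (2.1)–(2.3), so $P$ can be computed in finitely many steps.

## 3. Dynamical constraints

### 3.1 Statement of the main result

**Definition 3.1 (regular functionals).** A *regular functional* is a formal series
$$F[J]=\sum_{p\ge0}(-1)^p\sum_{k_1,\dots,k_p}\int_{0<t_1<\dots<t_p}G_{k_1\dots k_p}(t_1,\dots,t_p)\prod_iJ_{k_i}(t_i)\,dt_i$$
whose kernels $G$ are smooth on the closed sets $0\le t_1\le\dots\le t_p$.

A word $w=\hat\pi_{k_1}^{(s_1)}\cdots\hat\pi_{k_r}^{(s_r)}$ acts at time $t>0$ by point splitting:
$$w(t)F=(-1)^r\lim_{\substack{t_1<\dots<t_r\\ t_i\to t}}\ \partial_{t_1}^{s_1}\cdots\partial_{t_r}^{s_r}\frac{\delta^rF}{\delta J_{k_1}(t_1)\cdots\delta J_{k_r}(t_r)}.$$
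The limit exists in each degree in $J$, by the proof of (3.1) below.

Given a real value of $\nu$, we define $P(t)F$ for $P\in\mathfrak A[J]$ by linearity. A factor $J_l^{(j)}$ multiplies the result by the $j$-th derivative of $J_l$ at $t$. We say that $P$ *annihilates* $F$ if $P(t)F=0$ for all $t>0$.

By Lemma 4.3, $Z_N$ is regular. When acting on $Z_N$, we always take $\nu=N$.

**Theorem 3.2 (dynamical constraints of all orders).** *Fix $\beta$ and $V$, and for each $N$ an initial law, as in §0.1.*

*(i) (Existence.) For each $k\ge1$ there is a unique standard local operator $P_k$ such that*
$$C_k=\hat\pi_k^{(k+1)}-P_k$$
*annihilates $Z_N$ for all $N\ge1$. It has order at most $k-1$ and weight at most $k+1$, and it does not depend on the initial laws. Thus*
$$L_n^aZ_N=0,\qquad L_n^a=\int a(t)\,C_{n+2}(t)\,dt,\qquad n\ge-1,\quad a\in C_c^\infty(0,\infty).$$

*(ii) (Completeness.) Let $P\in\mathfrak A[J]$ annihilate $Z_N$ for infinitely many $N$. Fix a real value of $\nu$. Then $P$ annihilates every regular functional that is annihilated by all the $C_k$.*

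*(iii) (Sharpness.) Let $N\ge1$ and $0\le s\le k$. There is no local operator $P$ of order less than $s$ such that $\hat\pi_k^{(s)}-P$ annihilates $Z_N$.*

The proof of (ii) does not use that the $P_k$ are standard. It applies to any family $\hat\pi_k^{(k+1)}-P_k$ that annihilates all $Z_N$ and obeys the two bounds in (i). All such families therefore have the same regular solutions. In particular, one may use (1.3) and (1.5)–(1.7) as $C_1,C_2,C_3$ without reordering them.

### 3.2 Contact terms

A time derivative of an insertion acts both on the kernels and on the limits of integration. To separate the two effects, put $\hat J=\sum_lJ_l\hat\pi_l$. Let $\theta$ be the algebra endomorphism of $\mathfrak A[J]$ that fixes $\nu$ and the $J_l^{(j)}$ and satisfies
$$\theta\,\hat\pi_k^{(s)}=(\mathsf d-\operatorname{ad}\hat J)^s\,\hat\pi_k .$$

Let $F$ be regular, and fix a real value of $\nu$. For $0\le t_1\le\dots\le t_p$, set
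$$\big\langle\!\big\langle\hat\pi_{k_1}^{(s_1)}(t_1)\cdots\hat\pi_{k_p}^{(s_p)}(t_p)\big\rangle\!\big\rangle=\partial_{t_1}^{s_1}\cdots\partial_{t_p}^{s_p}G_{k_1\dots k_p}(t_1,\dots,t_p),$$
and extend this multilinearly. Inside the brackets, $Q(t)$ means that all letters and sources in $Q$ are taken at time $t$.

Let $\mathcal I(F)$ be the set of $Q\in\mathfrak A$ such that
$$\big\langle\!\big\langle\hat\pi_{l_1}(u_1)\cdots\hat\pi_{l_p}(u_p)\,Q(t)\,\hat\pi_{m_1}(v_1)\cdots\hat\pi_{m_r}(v_r)\big\rangle\!\big\rangle=0$$
for all $p,r\ge0$, all indices, and all $0\le u_1\le\dots\le u_p\le t\le v_1\le\dots\le v_r$. This identity can be differentiated in each time, and times can then be set equal. Hence $\mathcal I(F)$ is a two-sided ideal, stable under $\mathsf d$.

**Lemma 3.3.** *A local operator $P$ annihilates $F$ if and only if all coefficients of $\theta P$ lie in $\mathcal I(F)$.*

*Proof.* Inside the brackets, write
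$$\mathsf E(u,v)=\sum_{p\ge0}(-1)^p\int_{u<t_1<\dots<t_p<v}\hat J(t_1)\cdots\hat J(t_p)\,dt_1\cdots dt_p.$$
For $t_1<\dots<t_r$ we have
$$\frac{(-1)^r\,\delta^rF}{\delta J_{k_1}(t_1)\cdots\delta J_{k_r}(t_r)}=\big\langle\!\big\langle\mathsf E(0,t_1)\hat\pi_{k_1}(t_1)\mathsf E(t_1,t_2)\cdots\hat\pi_{k_r}(t_r)\mathsf E(t_r,\infty)\big\rangle\!\big\rangle.$$
Since $\partial_v\mathsf E(u,v)=-\mathsf E(u,v)\hat J(v)$ and $\partial_u\mathsf E(u,v)=\hat J(u)\mathsf E(u,v)$, the derivative $\partial_{t_i}$ applies $\mathsf d-\operatorname{ad}\hat J$ to the insertion at $t_i$. Letting all $t_i\to t$, we get
$$P(t)F=\big\langle\!\big\langle\mathsf E(0,t)\,(\theta P)(t)\,\mathsf E(t,\infty)\big\rangle\!\big\rangle. \tag{3.1}$$
This proves the "if" part.

Conversely, suppose that $P$ annihilates $F$, and write $\theta P=\sum_\mu\mu Q_\mu$. Fix $t>0$ and a cutoff. Let $\chi\in C_c^\infty(\mathbb R)$ equal $1$ near $0$. Use sources of the form
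$$J_l(u)=J_l^0(u)+\chi\big((u-t)/\varepsilon\big)\,g_l(u),$$
where $J^0$ vanishes near $t$ and the $g_l$ are polynomials.

The derivatives of $J$ at $t$, up to any given order, are then arbitrary and independent of $\varepsilon$. Meanwhile $J\to J^0$ in $L^1$ as $\varepsilon\to0$. Passing to the limit in each degree of (3.1) gives a polynomial identity in these derivatives. Hence
$$\big\langle\!\big\langle\mathsf E(0,t)\,Q_\mu(t)\,\mathsf E(t,\infty)\big\rangle\!\big\rangle=0\quad\text{at }J=J^0,\ \text{for every }\mu.$$
Finally, polarize in $J^0$, using bumps concentrated near distinct times different from $t$. Since the cutoff is arbitrary and the kernels are continuous, $Q_\mu\in\mathcal I(F)$. ∎

**Proposition 3.4.** *We have $\mathcal I(Z_N)=\ker\Phi_N$. A local operator $P$ annihilates $Z_N$ if and only if $\Psi_N(P)=0$.*

*Proof.* By Lemma 4.3, the kernels of $Z_N$ are
$$G_{k_1\dots k_p}=\ell\big(e^{-t_1H}\pi_{k_1}e^{-(t_2-t_1)H}\pi_{k_2}\cdots\pi_{k_p}\varphi\big),\qquad \ell(f)=\mathbb E\big[(f/\varphi)(\lambda(0))\big], \tag{3.2}$$
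and this formula may be differentiated. The derivative $\partial_{t_i}$ applies $-\operatorname{ad}H$ to the $i$-th insertion; for $i=p$ we use $H\varphi=0$. So inserting $Q(t)$ in the brackets amounts to inserting $\Phi_N(Q)$ in (3.2). This gives $\ker\Phi_N\subset\mathcal I(Z_N)$.

Conversely, let $Q\in\mathcal I(Z_N)$ and consider the operator $O=\varphi^{-1}\circ\Phi_N(Q)\circ\varphi$. It is a noncommutative polynomial in $\mathcal G$ and the $\pi_k$, so it preserves symmetric polynomials. Since $\mathcal I(Z_N)$ is an ideal,
$$\mathbb E\big[g(\lambda(t))\,(Of)(\lambda(t))\big]=0$$
for all symmetric polynomials $f,g$ and all $t$. Take $g=Of$. Lemma 4.1(b) then gives $Of=0$.

On the open chamber, $\pi_1,\dots,\pi_N$ are local coordinates. A differential operator that kills all polynomials in these coordinates is zero. Hence $O=0$ and $Q\in\ker\Phi_N$.

Finally, extend $\Phi_N$ to $\mathfrak A[J]$ coefficientwise. It transforms $\mathsf d-\operatorname{ad}\hat J$ into $D$, so $\Phi_N\circ\theta=\Psi_N$. The second assertion now follows from Lemma 3.3. ∎

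### 3.3 Existence and sharpness

*Proof of Theorem 3.2(i).* Fix a cutoff. By Lemma 2.3(c) and Proposition 2.4, there is a unique standard $P_k$ such that $\Psi_N(P_k)=D^{k+1}\pi_k$ for all $N$. It has order at most $k-1$ and weight at most $k+1$.

By uniqueness, the operators obtained for different cutoffs are compatible, so they define an element of $\mathfrak A[J]$. By Proposition 3.4, the equation $\Psi_N(P_k)=D^{k+1}\pi_k$ says exactly that $C_k$ annihilates $Z_N$, whatever the initial law. ∎

*Proof of Theorem 3.2(iii).* By Lemma 2.2(a), $D^s\pi_k$ has order exactly $s$, while $\Psi_N(P)$ has order less than $s$. So $\Psi_N(\hat\pi_k^{(s)}-P)\ne0$, and Proposition 3.4 applies. ∎

### 3.4 Completeness

Let $\mathfrak K\subset\mathfrak A$ be the smallest $\mathsf d$-stable two-sided ideal containing all coefficients of all the $\theta C_k$. By Lemma 3.3, a regular functional $F$ is annihilated by all the $C_k$ if and only if $\mathfrak K\subset\mathcal I(F)$.

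Let $\mathfrak S$ be the $\mathbb R[\nu]$-span of the standard words.

**Lemma 3.5.** *We have $\mathfrak A=\mathfrak K\oplus\mathfrak S$. For every infinite set $\mathcal N$ of positive integers, $\mathfrak K=\bigcap_{N\in\mathcal N}\ker\Phi_N$.*

*Proof.* Let $\mathfrak A_s$ be the span of the words of order at most $s$, with $\mathfrak A_s=0$ for $s<0$. Put $\mathfrak B_s=\mathfrak K+\mathfrak A_s$, and note that $\mathsf d\mathfrak B_s\subset\mathfrak B_{s+1}$.

*Step 1: the terms without sources.* The coefficient of the monomial $1$ in $\theta C_k$ is $\hat\pi_k^{(k+1)}$ plus an element of $\mathfrak A_{k-1}$. Applying $\mathsf d$ repeatedly gives
$$\hat\pi_k^{(s)}\in\mathfrak B_{s-2}\qquad(s>k). \tag{3.3}$$

*Step 2: the terms linear in the sources.* We claim that
$$[\hat\pi_l,\hat\pi_k^{(s)}]\in\mathfrak B_{s-1}\qquad\text{for all }k,l\ge1,\ s\ge0. \tag{3.4}$$
For $s>k$ this follows from (3.3), so let $s\le k$.

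The part of $\theta\hat\pi_k^{(m)}$ that is linear in $J$ is $-\sum_{r=0}^{m-1}\mathsf d^{m-1-r}[\hat J,\hat\pi_k^{(r)}]$. The coefficient of $J_l^{(j)}$ in it is
$$-\sum_{r=0}^{m-1-j}\binom{m-1-r}{j}\,\mathsf d^{m-1-r-j}[\hat\pi_l,\hat\pi_k^{(r)}]\ \in\ \mathfrak A_{m-1-j}. \tag{3.5}$$

The coefficient of $J_l^{(j)}$ in $\theta P_k$ has two contributions. The first is its coefficient in $P_k$, which lies in $\mathfrak A_{k-1-j}$ by the weight bound. The second comes from applying $\theta$ to the source-free part of $P_k$; it lies in $\mathfrak A_{k-2-j}$ by (3.5) and the order bound.

Take $m=k+1$ and $j=k-s$. The coefficient of $J_l^{(k-s)}$ in $\theta C_k$ belongs to $\mathfrak K$, so
$$\sum_{r=0}^{s}\binom{k-r}{k-s}\,\mathsf d^{s-r}[\hat\pi_l,\hat\pi_k^{(r)}]\in\mathfrak B_{s-1}.$$
By induction on $s$, the terms with $r<s$ lie in $\mathfrak B_{s-1}$. The term $r=s$ has coefficient $1$. This proves (3.4).

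*Step 3: all commutators.* We have
$$[\hat\pi_l^{(r+1)},\hat\pi_k^{(s)}]=\mathsf d[\hat\pi_l^{(r)},\hat\pi_k^{(s)}]-[\hat\pi_l^{(r)},\hat\pi_k^{(s+1)}].$$
Induction on $r$, starting from (3.4), gives $[\hat\pi_l^{(r)},\hat\pi_k^{(s)}]\in\mathfrak B_{r+s-1}$.

*Step 4: conclusion.* Consider a word of order $m$. If it contains a letter $\hat\pi_k^{(s)}$ with $s>k$, it lies in $\mathfrak B_{m-1}$ by Step 1. Otherwise it is congruent to a standard word modulo $\mathfrak B_{m-1}$, by Step 3. Induction on $m$ gives $\mathfrak A=\mathfrak K+\mathfrak S$.

Since the $C_k$ annihilate $Z_N$, we have $\mathfrak K\subset\mathcal I(Z_N)=\ker\Phi_N$ for every $N$. By Lemma 2.2(b) with $M=0$, the space $\mathfrak S$ meets $\bigcap_{N\in\mathcal N}\ker\Phi_N$ only in $0$. Both assertions follow. ∎

*Proof of Theorem 3.2(ii).* By Lemma 3.3 and Proposition 3.4, the coefficients of $\theta P$ lie in $\ker\Phi_N$ for infinitely many $N$. By Lemma 3.5, they lie in $\mathfrak K$. If $F$ is annihilated by all the $C_k$, then $\mathfrak K\subset\mathcal I(F)$. Lemma 3.3 shows that $P$ annihilates $F$. ∎

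### 3.5 The Hermite case in detail

Let $V(x)=\omega x^2/2$ with $\omega>0$. Up to an additive constant,
$$\mathcal U=\pi[u],\qquad u(t,x)=\frac{\omega^2x^2}4+\sum_kJ_k(t)x^k.$$
Write $\partial^{-1}f=\int_0^xf$. Multiply (1.5) by $a(t)/48$, use (1.6) and (1.7), and integrate by parts. The constraint $n=1$ becomes
$$\int dt\,\Big\langle\sum_iQ_a(t,\lambda_i(t))-\frac{3\gamma}2\,a(t)\sum_{i\ne j}\Lambda u\big(t;\lambda_i(t),\lambda_j(t)\big)\Big\rangle_J=0, \tag{3.6}$$
where
$$Q_a=a\Big(\frac{u'''}4-\frac{3uu'}2\Big)+\frac34\,\partial_t^2\big(a\,\partial^{-1}u\big)+\frac12\,\partial_t\big(\dot a\,\partial^{-1}(xu')\big)+\frac{\ddot a}8\,x^2u'-\frac{a^{(4)}}{48}\,x^3 .$$

The terms of $Q_a$ in which $a$ is not differentiated form the KP flow of $u$. The two-body term in (3.6) vanishes at the free-fermion point $\beta=2$. As a check, at $J=0$ one finds
$$Q_a=-\frac{x^3}{48}\,(\partial_t^2-\omega^2)(\partial_t^2-9\omega^2)\,a,$$
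which matches the relaxation rates $\omega$ and $3\omega$ of $\pi_3$.

**The constraint $n=1$ does not follow from the constraints $n=-1,0$.** The additive constant in $\mathcal U$ drops out of (1.3), so those two constraints do not depend on $\beta$. They are thus satisfied by the functional of any other inverse temperature $\beta'$, with parameter $\gamma'$. Suppose that this functional also satisfied (3.6) with the parameter $\gamma$. Subtracting its own constraint and keeping only the source $J_3$, we would get
$$(\gamma-\gamma')\,N(N-1)\,J_3(t)=0.$$
This is false when $N\ge2$ and $\beta'(\beta'-2)\ne\beta(\beta-2)$.

The full hierarchy leaves only the initial data free.

**Theorem 3.6.** *Let $V=\omega x^2/2$ with $\omega>0$, and fix a real value of $\nu$. The map*
$$F\longmapsto\big(\langle\!\langle w(0)\rangle\!\rangle\big)_{w\ \mathrm{standard}}$$
*is a bijection from the regular functionals annihilated by all the $C_k$ onto the families of real numbers indexed by the standard words. For $\nu=N$, the functional $Z_N$ is the solution with data $\ell(\Phi_N(w)\varphi)$, which are moments of the initial law.*

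*Proof.* Here $[-H,X]=2Y$ and $[-H,Y]=\omega^2X/2$. So $X_\pm=X\pm2Y/\omega$ satisfy $[-H,X_\pm]=\pm\omega X_\pm$. Put
$$R_k(z)=\prod_{j=0}^k\big(z-(k-2j)\omega\big).$$
Since $\pi_k=2^{-k}\operatorname{Tr}(X_++X_-)^k$, we have $R_k(-\operatorname{ad}H)\pi_k=0$ for all $N$. By Lemma 3.5, $R_k(\mathsf d)\hat\pi_k\in\mathfrak K$.

*Injectivity.* The kernels of a solution satisfy $R_{k_i}(\partial_{t_i})G=0$ for each $i$. They are therefore linear combinations of exponentials, first on each box inside their domain, and then on the whole domain by connectedness. Such functions are determined by their derivatives at the origin. These derivatives are values of the linear form $Q\mapsto\langle\!\langle Q(0)\rangle\!\rangle$. This form vanishes on $\mathfrak K$, so it is determined by its values on standard words.

*Surjectivity.* Let $\bar{\mathfrak A}$ be $\mathfrak A/\mathfrak K$ with $\nu$ set to the given value. By Lemma 3.5, the standard words are a basis of $\bar{\mathfrak A}$, so the data define a linear form $\eta$ on it. Since $R_k(\mathsf d)\hat\pi_k=0$ in $\bar{\mathfrak A}$, the derivation $\mathsf d$ is locally finite there, and $e^{t\mathsf d}$ is a well-defined automorphism. Set
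$$G_{k_1\dots k_p}(t_1,\dots,t_p)=\eta\big(e^{t_1\mathsf d}\hat\pi_{k_1}\cdots e^{t_p\mathsf d}\hat\pi_{k_p}\big).$$
These kernels define a regular functional $F$ with the given data. Inserting $Q(t)$ in the brackets amounts to inserting $e^{t\mathsf d}Q$ in $\eta$. Hence $\mathfrak K\subset\mathcal I(F)$, and $F$ is a solution.

The last assertion follows from (3.2). ∎

## 4. Appendix

We justify (3.2) and the nondegeneracy used in Proposition 3.4. Here $N$ is fixed, and constants may depend on $N,\beta,V$. Since $|\nabla\mathcal V|^2\ge c|x|^{2d-2}-C$ and $\Delta_\kappa\mathcal V$ has degree at most $d-2$, we have
$$U\ge c\rho^2-C,\qquad \rho=(1+|x|^2)^{1/2}. \tag{4.1}$$

### 4.1 The process

Cépa and Lépingle [CL, Theorem 3.1] proved the following for every $\beta>0$ and Lipschitz $V'$. Equation (0.1) has a unique strong solution from each point of the closed chamber, and $(\lambda_j-\lambda_i)^{-1}$ is almost surely locally integrable in time for $i<j$.

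For polynomial $V$, localization gives a unique solution up to explosion. Itô's formula holds for smooth symmetric functions, with generator $\mathcal G$.

**Lemma 4.1.**

*(a) There is no explosion. For $0<\alpha<1$ there is $C$ such that, for all starting points $x$ and all stopping times $\zeta\le t$,*
$$\mathbb E_x\,e^{\alpha\mathcal V(\lambda(\zeta))}\le e^{Ct}e^{\alpha\mathcal V(x)}.$$

*(b) If a polynomial $g$ satisfies $g(\lambda(t))=0$ almost surely for each $t$, then $g=0$.*

*Proof.* (a) We have
$$\mathcal Ge^{\alpha\mathcal V}=\big(\alpha\Delta_\kappa\mathcal V-\alpha(1-\alpha)|\nabla\mathcal V|^2\big)e^{\alpha\mathcal V}\le Ce^{\alpha\mathcal V}.$$
So $e^{-Ct+\alpha\mathcal V(\lambda(t))}$, stopped on leaving a ball, is a supermartingale. Since $\mathcal V\to\infty$ at infinity, this excludes explosion. Fatou's lemma gives the bound.

(b) By continuity, the semimartingale $g(\lambda(t))$ vanishes identically. So does its quadratic variation $2\int_0^t|\nabla g(\lambda(s))|^2ds$. Each $\partial_ig$ therefore has the same property as $g$, and we conclude by induction on the degree. ∎

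By (a) with $\alpha=1/2$ and the assumption on $\lambda(0)$, all moments of $\lambda(t)$ are locally bounded in $t$. Thus (0.2) is well defined.

### 4.2 Smooth vectors of $H$

Let $\mathcal S$ be the Schwartz space of $\mathbb R^N$. Put $\varpi=\prod_{i<j}|x_{ij}|^\beta$ and $\mathcal H=L^2(\mathbb R^N,\varpi\,dx)$. We use the following facts from [dJ] and [R, Lemma 2.9, Propositions 2.18 and 2.36, §2.6].

* The $T_i$ preserve $\mathcal S$ and are skew-symmetric in $\mathcal H$.
* The Dunkl transform $f\mapsto\hat f$ is unitary on $\mathcal H$ and is a homeomorphism of $\mathcal S$. It turns $T_j$ into multiplication by $\mathrm i\xi_j$.
* Up to a constant, its inverse is integration against $E(\mathrm ix,\xi)\,\varpi(\xi)\,d\xi$, where $E$ is smooth and $|\partial_x^\alpha E(\mathrm ix,\xi)|\le|\xi|^{|\alpha|}$ for every multi-index $\alpha$.

We embed $\mathcal H$ in $\mathcal S'$ using the weight $\varpi$, and extend the $T_i$ by duality.

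The operator $H=-\sum_iT_i^2+U$ on $\mathcal S$ is symmetric and bounded below. We keep the name $H$ for its Friedrichs extension. Its quadratic form is
$$\mathcal E(f,f)=\sum_i\|T_if\|^2+\int U|f|^2\varpi\,dx.$$

**Lemma 4.2.** *The space $\mathcal D=\bigcap_m\operatorname{Dom}(H^m)$, with the graph norms, equals $\mathcal S$ as a Fréchet space.*

*Proof.* The inclusion $\mathcal S\subset\mathcal D$ is continuous. By the open mapping theorem, it suffices to show that $\mathcal D\subset\mathcal S$. We may work with real functions.

*Decay.* We show by induction on $m$ that $\rho^mf\in\mathcal H$ for all $f\in\mathcal D$. This is clear for $m=0$. Assume it for $m$, and let $\chi=\rho^m/(1+\varepsilon\rho^m)$.

The function $\chi$ is bounded and symmetric, and $|\nabla\chi|\le m\chi$. We have $T_i(\chi f)=\chi T_if+(\partial_i\chi)f$. Hence $\chi$ preserves the form domain, and
$$\mathcal E(\chi f,\chi f)=\mathcal E(f,\chi^2f)+\big\||\nabla\chi|f\big\|^2.$$
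Together with (4.1), this gives
$$\sum_i\|T_i(\chi f)\|^2+c\|\rho\chi f\|^2\le\|\chi Hf\|\,\|\chi f\|+(C+m^2)\|\chi f\|^2 .$$
Since $f$ and $Hf$ lie in $\mathcal D$, the right side stays bounded as $\varepsilon\to0$. By Fatou's lemma, $\rho^{m+1}f\in\mathcal H$ and $\rho^mT_if\in\mathcal H$.

*Regularity.* Let $W^s=\{f\in\mathcal H:\rho^s\hat f\in\mathcal H\}$. Let $W^s_\infty$ be the set of $f$ such that $gf\in W^s$ for every polynomial $g$.

The commutator $[T_i,g]$ is a combination of permutations with polynomial coefficients. The decay estimates therefore give $\mathcal D\subset W^1_\infty$.

Suppose that $\mathcal D\subset W^s_\infty$ for some $s\ge1$. For $f\in\mathcal D$,
$$\Delta_\kappa(gf)=g\,(Uf-Hf)+[\Delta_\kappa,g]f .$$
The operator $[\Delta_\kappa,g]$ is a finite sum of terms $T_ih\sigma$ and $h\sigma$, with $h$ a polynomial and $\sigma$ a permutation. So the right side lies in $W^{s-1}$, and $gf\in W^{s+1}$. By induction, $\mathcal D\subset\bigcap_sW^s_\infty$.

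By the inversion formula and the Cauchy–Schwarz inequality, $gf$ is then smooth with bounded derivatives for every polynomial $g$. Thus $f\in\mathcal S$. ∎

### 4.3 The correlation functions

**Lemma 4.3.** *For $0\le t_1\le\dots\le t_p$, the expectation $\mathbb E\prod_i\pi_{k_i}(t_i)$ is given by (3.2). It is smooth on this closed set, and its derivatives are obtained by differentiating the semigroups.*

*Proof.* By Lemma 4.2 and the spectral theorem, the operators $e^{-tH}$ are equicontinuous on $\mathcal S$ for bounded $t\ge0$. For $f\in\mathcal S$, the map $t\mapsto e^{-tH}f$ is smooth from $[0,\infty)$ to $\mathcal S$. These operators commute with permutations.

Multiplication by $\pi_k$ is continuous on $\mathcal S$. So is $\ell$, because $\mathbb E\,\varphi(\lambda(0))^{-1}<\infty$. Hence the right side of (3.2) is smooth, with the stated derivatives.

It remains to identify it. For symmetric $f\in\mathcal S$, let $v(t,\cdot)=\varphi^{-1}e^{-tH}f$. This function is smooth and symmetric, and it solves $\partial_tv=\mathcal Gv$. For bounded $t$ it satisfies $|v|\le Ce^{\mathcal V/2}$.

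By Itô's formula, $s\mapsto v(t-s,\lambda(s))$ is a local martingale under $\mathbb P_x$. By Lemma 4.1(a) with $\alpha=3/4$, it is bounded in $L^{3/2}$ along stopping times $\zeta\le t$, so it is a martingale. Therefore
$$\mathbb E_x\big[(f/\varphi)(\lambda(t))\big]=\varphi(x)^{-1}\big(e^{-tH}f\big)(x)$$
for every $x$ in the closed chamber. Apply this repeatedly with the Markov property, starting from $f=\pi_{k_p}\varphi$, and integrate over the initial law. This gives (3.2). ∎
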